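# Projection Particle Filtering without an Error Floor, for Models That Can Be Run Backward

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection particle filtering replaces a cloud of particles by a member of an exponential family. Its known error bound contains the distance from the true conditional density to the family, however many particles are used. We construct a projection particle filter for which this distance affects only the running time. We assume that the dynamics have a known transition density or a known inverse, that the likelihoods are positive and bounded, and that the observations come from the model. For every such model and every $p$-parameter exponential family that can be sampled and marginalized, the filter with $N$ particles draws the state trajectory after $m$ stages with expected total variation error $O(m(p+1)\log N/N)$. Suppose further that the conditional densities rarely exceed $\kappa$ times an unknown member of the family, and that no single stage is too informative. Then, with high probability, the number of model evaluations is linear in $\kappa$ and polynomial in $m$ and $N$. Neither result needs filter stability. We deduce polynomial time filters for invertible systems with Gaussian noise whose conditional densities, including intermediate ones, have bounded $\chi^2$ divergence from Gaussians, and for bounded perturbations of two exactly solvable stable models. We also show that the factor $\kappa$ is necessary, and that forward simulation alone cannot remove the error floor at subexponential cost.

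## 1 Introduction

The object of nonlinear filtering is the conditional law of a hidden state given the observations. This law rarely has a finite dimensional description, so it has to be approximated.

One approach keeps the approximation in a parametric family. The Extended Kalman Filter (EKF), Projection Filtering (PrF) [2] and the filter of Boyen and Koller [3] are of this kind. In [3] the error is bounded uniformly in time, under a mixing condition, in terms of the errors of the individual projections. In [4] the errors of the mean field ensemble Kalman filter and of the Gaussian projected filter are bounded by a horizon dependent multiple of the distance from the true laws to Gaussians. These bounds are informative when the family is nearly right, and more computation does not reduce them.

Particle Filtering (PaF) [5] converges to the true law, but the number of particles it needs can be exponential in the dimension. Localization avoids this for weakly interacting systems, at the price of a bias [6].

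Azimi-Sadjadi and Krishnaprasad [1] argued that prior knowledge of the shape of the conditional density should make PaF cheaper. Their projection particle filter fits an exponential family to the particles by maximum likelihood. If the true density stays within $\epsilon$ of the family, their Theorem 4 gives an error of order $\sum_{i<m}c^i(\epsilon+h^2+N^{-1/2})$ after $m$ steps. Here $h$ is the integration step and $c$ depends on the model. Thus $\epsilon$ is a floor in the bound, and it may be amplified exponentially.

In this paper we show that such prior knowledge can be used without any loss of accuracy, and that it need only be roughly right. We consider models with positive bounded likelihoods whose transitions can be evaluated backward in time. All probabilities refer to observations generated by the model.

Theorem 1 bounds the error of a new filter, on the whole trajectory, by $O(m(p+1)\log N/N)$. The constant is universal, and the family need not resemble the true density. Rejection sampling of whole trajectories is also accurate for every model, but its cost is typically exponential in $m$. Theorem 2 therefore bounds the cost. If the conditional density at each stage rarely exceeds $\kappa$ times some member of the family, and the predictive likelihoods are rarely tiny, then the number of model evaluations is $\kappa$ times a polynomial, with high probability. The filter knows neither $\kappa$ nor the dominating members.

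We give two applications. Theorem 3 treats invertible dynamics with possibly degenerate Gaussian noise, which is the structure of the navigation model in [1]. It gives polynomial time when the conditional densities, including those given partial measurements, have polynomially bounded $\chi^2$ divergence from Gaussians. Their covariances may be arbitrarily ill conditioned. Theorem 4 makes no assumption on the conditional densities. It gives polynomial time for perturbations, of any fixed Euclidean size, of contractive linear Gaussian systems and of independent mixing binary chains. Theorem 5 gives the two lower bounds.

The filter differs from that of [1] in two ways. It fits an *envelope* that lies above the density at the particles. It then accepts a state drawn from the envelope only if a random search backward in time finds a history for it. An error of the fit can then remove probability mass but cannot create any, and this prevents amplification.

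The ingredients have precedents. That rough estimates can guide an accurate sampler is due to Sinclair and Jerrum [7]; see [8] for a branching method and [9] for backtracking with learned guides. The closest result we know is that of Golowich et al. [10]. They bound the error of sequential Monte Carlo under a one-sided coverage condition of the same form as our (A3). There the guide is an input, and its quality enters the error. Here the guides are learned from the filter's own output, and their quality enters only the cost. Backward filters with artificial densities appear in [11], and learned guides in [12]. Coarse learning is alternated with correction in [13], under a learnability assumption. The exact samplers in [14][15] use bounds that are available analytically. Fitting an envelope to samples goes back to empirical supremum rejection sampling [16] and to scenario optimization [17].

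Section 2 states the problem and Section 3 studies envelopes. Sections 4 and 5 contain the algorithm and the main results. Section 6 gives the applications and Section 7 the lower bounds.

## 2 Nonlinear Filtering, Problem Setup

The system evolves in $m$ stages. A stage may be a step of the dynamics, a measurement, or both. All spaces are standard Borel and carry $\sigma$-finite reference measures, written $dx$, $d\omega$ and $dy$. We write $|f|$ for the integral of a function $f\ge0$. The total variation distance is $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. The initial state $x_0$ has density $p_0$.

**A 1 [Backward description]** *At stage $k$ the system draws a pair $z_k=(x_k,\omega_k)$ from a Markov kernel depending on $x_{k-1}$. There are a map $B_k$ and a function $a_k\ge0$ such that $x_{k-1}=B_k(z_k)$ and, whenever $x_{k-1}$ has a density $f$, the pair $z_k$ has the density $a_k(z)f(B_k(z))$ with respect to $dz=dx\,d\omega$.*

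This holds in each of the following cases.

- There is a transition density. Take $\omega_k=x_{k-1}$ and let $a_k$ be that density.
- We have $x_k=F(x_{k-1},\omega_k)$, where $\omega_k$ is independent noise with law $d\omega$ and $F(\cdot,\omega)$ is a diffeomorphism of $\mathbb R^n$. Take $B_k(\cdot,\omega)$ to be its inverse and $a_k=|\det D_xB_k|$. This includes a diffusion sampled at discrete times, if its coefficients are smooth with bounded derivatives [18].
- The state does not move. Take $\omega$ trivial, $B_k(x)=x$ and $a_k=1$.

**A 2 [Bounded likelihood]** *Given $z_k$ and the past, the observation $y_k$ has density $\psi_k(y\,|\,x_k)\in(0,1]$.*

Any known upper bound can be absorbed in the measure $dy$. A stage without a measurement has $\psi_k=1$. We assume that we can sample and evaluate $p_0$, simulate the transitions, and evaluate $B_k$, $a_k$ and $\psi_k$.

Write $y^k=(y_1,\dots,y_k)$ and $\Psi_k(x)=\psi_k(y_k|x)$. For $f\ge0$ and $z=(x,\omega)$ define

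$$(\mathcal K_kf)(z)=\Psi_k(x)\,a_k(z)\,f(B_k(z)),\qquad (\mathcal T_kf)(x)=\int(\mathcal K_kf)(x,\omega)\,d\omega .$$

The exact filter is given by

$$\gamma_0=p_0,\qquad \gamma_k=\mathcal T_k\gamma_{k-1},\qquad Z_k=|\gamma_k|,\qquad \pi_k=\mathcal K_k\gamma_{k-1}/Z_k. \tag{1}$$

Here $Z_k>0$ is the density of $y^k$, and $\pi_k$ is the conditional density of $z_k$ given $y^k$. We denote by $\Pi_k$ the conditional law of the path $(x_0,\dots,x_k)$ given $y^k$.

The filter uses random numbers that are independent of the system. Let $\mathcal F_k$ be generated by $y^k$ and by the random numbers used in stages $1,\dots,k$. The next identity takes the place of a stability assumption.

**Lemma 1** *If $f\ge0$ is an $\mathcal F_{k-1}$-measurable random function, then*

$$E\left[\,|\mathcal T_kf|/Z_k\;\middle|\;\mathcal F_{k-1}\right]=|f|/Z_{k-1}.$$

**Proof:** Given $\mathcal F_{k-1}$, the observation $y_k$ has density $Z_k/Z_{k-1}$. The left side is therefore

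$$Z_{k-1}^{-1}\iint\psi_k(y|x)\,a_k(z)f(B_k(z))\,dy\,dz.$$

The integral of $\psi_k$ over $y$ is one, and the remaining integral is $|f|$ by (A1). ⋄

## 3 Envelopes from Exponential Families of Densities

In this section the stage is fixed and its index is omitted.

**Definition 1** *Let $\mathcal S$ be an exponential family of probability densities*

$$p(z,\theta)=\mu(z)\exp\left(\theta^Tc(z)-\Upsilon(\theta)\right),\qquad\theta\in\Theta,$$

*where $\mu>0$ and $\Theta\subseteq\mathbb R^p$ is convex. An envelope is a positive multiple $G$ of a member of $\mathcal S$. Its marginal is $g(x)=\int G(x,\omega)\,d\omega$.*

We assume throughout that $g$ is finite, that $G$ and $g$ can be evaluated, and that we can sample from $g/|g|$ and from $G(x,\cdot)/g(x)$. Gaussian densities in $z$ are one example. Another is a family in $x$ alone that can be sampled and evaluated, when $d\omega$ is the law of the noise. The family may change with the stage and depend on $y^k$, as long as its dimension is at most $p$.

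**Definition 2** *A cover of the points $(z^i,H^i)$, $i=1,\dots,N$, with $H^i>0$, is an envelope $G$ such that $G(z^i)\ge H^i$ for all $i$. It is light if $|G|\le2|G'|$ for every cover $G'$.*

To find a light cover one minimizes, to within $\log2$, the convex function

$$\theta\mapsto\max_i\left\{\log H^i-\log p(z^i,\theta)\right\}. \tag{2}$$

The maximum likelihood estimate of [1] minimizes the average of the same $N$ terms. Covers are always chosen measurably.

We use two standard results on the Vapnik-Chervonenkis (VC) dimension.

**Fact 1** *(i) [20] If $f$ ranges over a translate of a $v$-dimensional vector space of measurable functions, the sets $\{f>0\}$ form a class of VC dimension at most $v$.*

*(ii) [19] Draw $N\ge v$ independent points from a law $P$. The probability that some set $C$ of this class has $P(C)>t$ and contains none of the points is at most $2(2eN/v)^v\,2^{-tN/2}$.*

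From now on $N\ge p+1$, and

$$\alpha_N=\frac1N\left(2(p+1)\log_2\frac{2eN}{p+1}+5\right).$$

**Lemma 2** *Let $V\ge0$ with $0<|V|<\infty$. Let $z^1,\dots,z^N$ have density $V/|V|$ and let $\xi^1,\dots,\xi^N$ be exponential with mean one, all independent. If $G$ is any cover of the points $(z^i,V(z^i)/\xi^i)$, then*

$$E\int G\left(1-e^{-V/G}\right)dz\ \ge\ (1-\alpha_N)\,|V|.$$

**Proof:** The set $C_G=\{(z,H):H>G(z)\}$ contains none of the $N$ points. Taking logarithms shows that these sets belong to a class as in Fact 1 with $v=p+1$. Let $P(C_G)$ be the probability that a fresh point falls in $C_G$. The bound in Fact 1(ii) equals one at $t_0=\frac2N(v\log_2(2eN/v)+1)$. Integrating it over $t>t_0$ gives

$$E\,P(C_G)\le t_0+\frac{2}{N\log2}\le\alpha_N.$$

A fresh point lies outside $C_G$ exactly when $\xi\ge V(z)/G(z)$. Hence $\int Ve^{-V/G}dz=(1-P(C_G))|V|$. Finally $G(1-e^{-V/G})\ge Ve^{-V/G}$, because $1-e^{-t}\ge te^{-t}$. ⋄

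## 4 Projection Particle Filtering with Backward Search

Suppose that envelopes $G_1,\dots,G_k$ have been chosen. Put $u_0=g_0=p_0$ and define

$$V_k=\mathcal K_ku_{k-1},\qquad U_k=G_k\left(1-e^{-V_k/G_k}\right),\qquad u_k(x)=\int U_k(x,\omega)\,d\omega. \tag{3}$$

This is the exact recursion (1) with a soft truncation at the envelope. We have $U_k\le\min(V_k,G_k)$. By induction,

$$u_k\le\gamma_k,\qquad V_k\le Z_k\pi_k,\qquad 0<|u_k|\le|V_k|. \tag{4}$$

The functions in (3) are never computed. The following procedure tosses a coin with success probability exactly $u_k(x)/g_k(x)$.

**Algorithm 1** *Backward Search, $\mathrm{Search}(k,x)$.*

- *Step 1. If $k=0$, succeed and return the path $(x)$.*
- *Step 2. Branching*
  - ◇ *Draw $\omega$ from $G_k(x,\cdot)/g_k(x)$ and put $z=(x,\omega)$.*
  - ◇ *Draw a Poisson variable $J$ with mean $(\mathcal K_kg_{k-1})(z)/G_k(z)$.*
- *Step 3. Recursion*
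  - ◇ *Run $\mathrm{Search}(k-1,B_k(z))$ independently, up to $J$ times. At the first success, append $x$ to the returned path and return the result. If there is no success, fail.*

**Lemma 3** *$\mathrm{Search}(k,x)$ succeeds with probability $u_k(x)/g_k(x)$ whenever $g_k(x)>0$. Suppose that we draw $x$ from $g_k/|g_k|$, run $\mathrm{Search}(k,x)$, and repeat both until the first success. Then the law $\hat\Pi_k$ of the returned path, given $y^k$ and $G_1,\dots,G_k$, satisfies*

$$\|\hat\Pi_k-\Pi_k\|_{TV}\le1-|u_k|/Z_k.$$

**Proof:** The first claim is clear for $k=0$. Assume it for $k-1$, and imagine that all $J$ runs are made. Given $z$, the number of successes is Poisson with mean

$$\frac{(\mathcal K_kg_{k-1})(z)}{G_k(z)}\cdot\frac{u_{k-1}}{g_{k-1}}(B_k(z))=\frac{V_k(z)}{G_k(z)}.$$

(If $g_{k-1}(B_k(z))=0$, then $J=0$ and $V_k(z)=0$.) So the search succeeds with probability $U_k(z)/G_k(z)$. Averaging over $\omega$ gives $u_k(x)/g_k(x)$.

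For the second claim, define measures on paths ending at $x$ by $\Gamma_0(x,\cdot)=p_0(x)\delta_x$ and

$$\Gamma_k(x,\cdot)=\int\Psi_k(x)\,a_k(z)\;\Gamma_{k-1}(B_k(z),\cdot)\otimes\delta_x\;d\omega.$$

By (A1) and Bayes' rule, $\int\Gamma_k(x,\cdot)\,dx=Z_k\Pi_k$.

Let $S_k(x,\cdot)$ be $g_k(x)$ times the probability that the search succeeds and returns a path in the given set. The path returned by the first successful run has the law of one run conditioned on success. Therefore

$$S_k(x,\cdot)=\int\frac{U_k(z)}{u_{k-1}(B_k(z))}\;S_{k-1}(B_k(z),\cdot)\otimes\delta_x\;d\omega,$$

with $0/0=0$. The fraction is at most $\Psi_k(x)a_k(z)$, and $S_0=\Gamma_0$. Hence $S_k\le\Gamma_k$ by induction. Integrating over $x$ gives $|u_k|\hat\Pi_k\le Z_k\Pi_k$. Thus $\hat\Pi_k$ and $\Pi_k$ both dominate a measure of mass $|u_k|/Z_k$, which proves the claim. ⋄

We can now state the filter.

**Algorithm 2** *Projection Particle Filtering with Backward Search.*

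- *Step 1. Initialization*
  - ◇ *Put $g_0=p_0$ and $k=1$.*
- *Step 2. Diffusion and Bayes' Rule*
  - ◇ *Draw $x'$ from $g_{k-1}/|g_{k-1}|$ and simulate a transition $z=(x,\omega)$ from $x'$.*
  - ◇ *Discard $z$ with probability $1-\Psi_k(x)$. Otherwise run $\mathrm{Search}(k-1,x')$, and keep $z$ if it succeeds.*
  - ◇ *Repeat until $N$ particles $z^1,\dots,z^N$ have been kept.*
- *Step 3. Heights*
  - ◇ *For each $i$, make fresh runs of $\mathrm{Search}(k-1,B_k(z^i))$ up to and including the first success. Draw one exponential variable of mean one for each run, and let $s^i$ be their sum.*
  - ◇ *Put $H^i=(\mathcal K_kg_{k-1})(z^i)/s^i$.*
- *Step 4. Projection*
  - ◇ *Choose a cover $G_k$ of the points $(z^i,H^i)$.*
- *Step 5. Output*
  - ◇ *Draw a path from $\hat\Pi_k$ as in Lemma 3.*
- *Step 6. If $k<m$, increase $k$ by one and return to Step 2.*

By (4) every loop ends almost surely. For Step 3, note that $u_{k-1}(B_k(z^i))>0$ for a particle that was kept. Only the envelopes and the observations are stored between stages.

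Our first main result is the following.

**Theorem 1** *Assume (A1) and (A2). Use any families as in Section 3, of dimension at most $p$, and any covers in Step 4. Then $e_k=\|\hat\Pi_k-\Pi_k\|_{TV}$ satisfies*

$$E\,e_k\le k\,\alpha_N,\qquad P\left(\max_{k\le m}e_k\ge t\right)\le\frac{m\,\alpha_N}{t}\quad(t>0).$$

*The same bounds hold with $1-|u_k|/Z_k$ in place of $e_k$.*

**Proof:** Condition on $\mathcal F_{k-1}$ and $y_k$. By (A1) and Lemma 3, one trial of Step 2 produces and keeps $z$ with density $V_k(z)/|g_{k-1}|$. So the particles are independent with density $V_k/|V_k|$.

Given $z^i$, the number of runs in Step 3 is geometric with parameter $\varpi=(u_{k-1}/g_{k-1})(B_k(z^i))$. Hence $s^i$ is exponential with rate $\varpi$. It follows that

$$H^i=V_k(z^i)/\xi^i, \tag{5}$$

where the $\xi^i=\varpi s^i$ are exponential with mean one, independent of each other and of the particles. This is the situation of Lemma 2.

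Put $\rho_k^-=|V_k|/Z_k$ and $\rho_k=|u_k|/Z_k$. Then $\rho_0=1$, and $0<\rho_k\le\rho_k^-\le1$ by (4). Lemmas 1 and 2 give

$$E[\rho_k^-\,|\,\mathcal F_{k-1}]=\rho_{k-1},\qquad E[\rho_k\,|\,\mathcal F_{k-1},y_k]\ge\rho_k^--\alpha_N.$$

So $1-\rho_k$ is a nonnegative submartingale with mean at most $k\alpha_N$. By Lemma 3 it dominates $e_k$. Doob's maximal inequality completes the proof. ⋄

We add four remarks.

- The case $p=0$ is allowed. The density $\mu$ can then be supplied by another method, such as the EKF or PrF, and Algorithm 2 corrects that method.
- A trial in Step 5 succeeds with probability $|u_k|/|g_k|$. The success frequency therefore also estimates the likelihood $Z_k$.
- If $N$ varies with the stage, $m\alpha_N$ becomes $\sum_k\alpha_{N_k}$. A summable choice gives one bound for all time.
- Theorem 1, and Theorem 2 below, hold for any measurably parametrized family of positive densities for which the sets $C_G$ have VC dimension at most $p+1$. The exponential form is what makes (2) convex.

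## 5 Computational Cost of the Filter

The quality of the family enters only now. We make two further assumptions, with constants $\kappa,b\ge1$ and $\epsilon\ge0$.

**A 3 [Coverage]** *For each $k$ there is a member $p_k^*$ of the family, depending measurably on $y^k$, such that*

$$P\left(\pi_k(z_k)>\kappa\,p_k^*(z_k)\right)\le\epsilon.$$

**A 4 [Moderate observations]** *For each $k$, $P(Z_k/Z_{k-1}<1/b)\le\epsilon$.*

Assumption (A3) is one-sided, and $\kappa$ need not be near one. The true density may be rough, have holes or have several modes. By Markov's inequality,

$$E\int\pi_k^2/p_k^*\,dz\le\chi\quad\text{implies (A3) for every }\epsilon>0,\text{ with }\kappa=\chi/\epsilon. \tag{6}$$

Also, $E\|\pi_k-p_k^*\|_{TV}\le\epsilon/2$ implies (A3) with $\kappa=2$. If $y_k$ takes $s$ values and $dy$ is counting measure, (A4) holds with $b=s/\epsilon$. Gaussian measurements are treated in Section 6.1.

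A *move* is one trial in Step 2 or one call of Search, with recursive calls counted. Each move uses a bounded number of the operations listed in Sections 2 and 3. We now bound the number of moves, assuming that the covers are light, and then summarize the result as a theorem.

**Cost of a search.** Let $W_k(x)$ be the expected number of calls made by $\mathrm{Search}(k,x)$, including itself. Then $W_0=1$. Counting all $J$ runs gives

$$g_kW_k\le g_k+\mathcal T_k(g_{k-1}W_{k-1}).$$

Put $M_{k,k}=|g_k|/Z_k$, and $M_{j,k}=|\mathcal T_k\cdots\mathcal T_{j+1}g_j|/Z_k$ for $j<k$. Iterating the inequality, we get

$$|g_kW_k|\le Z_k\sum_{j=0}^{k}M_{j,k},\qquad|\mathcal T_k(g_{k-1}W_{k-1})|\le Z_k\sum_{j=0}^{k-1}M_{j,k}. \tag{7}$$

**Cost of a stage.** Condition on $\mathcal F_{k-1}$ and $y_k$. A trial of Step 2 succeeds with probability $|V_k|/|g_{k-1}|$. Its expected cost is $1+|\mathcal T_k(g_{k-1}W_{k-1})|/|g_{k-1}|$.

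In Step 3, by Wald's identity, a particle $z$ has expected cost $(W_{k-1}g_{k-1}/u_{k-1})(B_k(z))$. The average of this under $V_k/|V_k|$ is at most $|\mathcal T_k(g_{k-1}W_{k-1})|/|V_k|$.

Using Wald's identity for Step 2 as well, and then (7), the expected cost of Steps 2 and 3 is at most

$$\frac N{\rho_k^-}\left(\frac{Z_{k-1}}{Z_k}\,M_{k-1,k-1}+2\sum_{j=0}^{k-1}M_{j,k}\right). \tag{8}$$

In the same way, given everything up to Step 4, the expected cost of Step 5 is

$$\frac{|g_kW_k|}{|u_k|}\le\frac1{\rho_k}\sum_{j=0}^kM_{j,k}. \tag{9}$$

**Mass of the envelopes.** Fix $\eta\in(0,1)$. Let $\mathcal E$ be the event that the following hold at every stage and for every particle:

$$\rho_k\ge\tfrac12,\qquad\pi_k(z^i)\le\kappa\,p_k^*(z^i),\qquad\xi^i\ge\frac\eta{mN},\qquad\frac{Z_{k-1}}{Z_k}\le b.$$

The first condition fails with probability at most $2m\alpha_N$, by Theorem 1. When $\rho_k^-\ge1/2$, the particles have density at most $2\pi_k$, by (4). So the probability that the first condition holds and the second fails is at most $2mN\epsilon$. The third fails with probability at most $\eta$, and the fourth with probability at most $m\epsilon$. Hence

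$$P(\mathcal E^c)\le\eta+2m\alpha_N+3mN\epsilon.$$

The envelope $p_k^*\cdot\max_iH^i/p_k^*(z^i)$ is a cover. Since $G_k$ is light, (4) and (5) show that on $\mathcal E$

$$M_{k,k}\le2\max_i\frac{\pi_k(z^i)}{\xi^i\,p_k^*(z^i)}\le\bar M:=\frac{2\kappa mN}\eta. \tag{10}$$

Also $M_{0,0}=1\le\bar M$. The bound (10) does not involve the earlier envelopes, so their excess mass does not compound.

**Total cost.** Repeated use of Lemma 1 gives

$$E\left[M_{j,k}\,1\{M_{j,j}\le\bar M\}\right]\le\bar M\qquad(j\le k). \tag{11}$$

Count the moves of Steps 2 and 3 only if $\rho_k^-\ge1/2$, $Z_{k-1}/Z_k\le b$, and $M_{j,j}\le\bar M$ for all $j<k$. Count the moves of Step 5 only if $\rho_k\ge1/2$ and $M_{j,j}\le\bar M$ for all $j\le k$. Each condition is determined before the moves in question are made. By (8), (9) and (11), the expected count is at most

$$\sum_{k=1}^m\left(2N(b+2k)+2(k+1)\right)\bar M\le2Nm(b+4m)\bar M.$$

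On $\mathcal E$ every move is counted. Markov's inequality, at level $\eta$, now proves our second main result.

**Theorem 2** *Assume (A1)–(A4), and suppose that Step 4 returns light covers. Let $\eta\in(0,1)$. With probability at least $1-2\eta-2m\alpha_N-3mN\epsilon$, the $m$ stages of Algorithm 2 take at most*

$$\frac{4\,\kappa\,m^2N^2\,(b+4m)}{\eta^2}$$

*moves. The only other work is the approximate solution of the $m$ convex problems (2).*

For a target accuracy $\delta\in(0,1)$ we take the least $N\ge p+1$ with $m\alpha_N\le\delta/10$. In the analysis we then use

$$N=O\left(\frac{(p+1)m}\delta\log\frac{2m}\delta\right),\qquad\eta=\frac\delta{10},\qquad\epsilon=\frac\delta{10mN}. \tag{12}$$

With these values $Ee_m\le\delta$, and the bound of Theorem 2 fails with probability at most $7\delta/10$. The choice of $N$ does not depend on $\kappa$.

## 6 Applications

We say that the filter *runs in polynomial time* in some parameters if, for each $\delta$, it achieves $Ee_m\le\delta$ and, with probability at least $1-\delta$, uses a number of operations polynomial in those parameters and $1/\delta$. An operation is a step of real arithmetic (including $\exp$ and $\log$), a draw from a standard distribution or from $p_0$, or an evaluation of a model function.

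### 6.1 Splitting a Gaussian Measurement

A precise or high dimensional measurement would make $b$ very large. We therefore reveal it gradually, as in progressive correction [21] and stochastic localization [22].

Consider a scalar measurement $y=h(x)+v$, where $v\sim\mathcal N(0,1)$, $Eh(x)^2\le L$ and $L\ge2$. Put $I=\lceil\log_2L\rceil$, $s_0^2=2^I$, and $s_i^2=2^{I+1-i}$ for $1\le i\le I$. Then $\sum_is_i^{-2}=1$. Draw independent $\nu_i\sim\mathcal N(0,s_i^2)$, put $\bar\nu=\sum_i\nu_i/s_i^2$, and define

$$y^{(i)}=y+\nu_i-\bar\nu,\qquad i=0,\dots,I.$$

The variable $\bar\nu$ is standard normal and independent of the differences $\nu_i-\bar\nu$. So the $y^{(i)}$ are measurements of $h(x)$ with independent noises of variances $s_i^2$. Together they give the same conditional law as $y$. We regard them as the observations of the system and give them to the filter one per stage. A vector measurement with identity noise covariance is split one coordinate at a time.

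**Lemma 4** *These stages satisfy (A2), and they satisfy (A4) with $b=(4/\epsilon)^{3/2}$ for every $\epsilon\in(0,1)$.*

**Proof:** Take $\psi(y|x)=\exp(-(y-h(x))^2/2s_i^2)$, and let $dy$ be Lebesgue measure divided by $s_i\sqrt{2\pi}$. Put $y^{(-1)}=0$. Then $E(y^{(i)}-y^{(i-1)})^2\le3s_i^2$. So $y^{(i)}$ lies within $ts_i$ of $y^{(i-1)}$, except with probability at most $3/t^2$. This interval is determined by the past and has $dy$-measure at most $t$. Since $Z_k/Z_{k-1}$ is the conditional density of $y^{(i)}$,

$$P(Z_k/Z_{k-1}<1/b)\le3/t^2+t/b.$$

For $t=b^{1/3}$ the right side is $\epsilon$. ⋄

### 6.2 Projection on the Gaussian Family

For Gaussians, a light cover is found by reweighted maximum likelihood. The method adapts Khachiyan's algorithm for enclosing ellipsoids [23].

**Lemma 5** *Let $\mathcal S$ be the family of nondegenerate Gaussians on $\mathbb R^D$. Suppose that $z^1,\dots,z^N$ do not lie in a hyperplane, and that the numbers $l_i=\log H^i$ lie in an interval of length $R$. Then a light cover can be found in a number of operations polynomial in $D$, $N$ and $R$.*

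**Proof:** For positive weights $\lambda_i$ with sum one, let $\phi_\lambda$ be the Gaussian density with the weighted mean $\bar z$ and covariance $\Sigma_\lambda$ of the points. Put $d_i=(z^i-\bar z)^T\Sigma_\lambda^{-1}(z^i-\bar z)$ and $\bar l=\sum\lambda_il_i$. Note that $\sum\lambda_id_i=D$. Define

$$r_i=l_i-\log\phi_\lambda(z^i),\qquad\Phi(\lambda)=\sum_i\lambda_ir_i=\bar l+\tfrac12\log\det(2\pi e\Sigma_\lambda).$$

Since $\phi_\lambda$ maximizes the weighted likelihood, every cover has mass at least $e^{\Phi(\lambda)}$. The envelope $e^{\max r_i}\phi_\lambda$ is a cover, so it is light if $\max r_i\le\Phi(\lambda)+1/2$.

Otherwise some $j$ has $l_j-\bar l+(d_j-D)/2\ge1/2$. Put $S=D+2R+1$. The inequality remains true when $d_j$ is replaced by $\min(d_j,S)$. Multiply all weights by $1-t$ and add $t$ to $\lambda_j$, where $t=1/(4S^2)$. The covariance becomes $(1-t)\left(\Sigma_\lambda+t(z^j-\bar z)(z^j-\bar z)^T\right)$. So $\Phi$ increases by

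$$t(l_j-\bar l)+\frac D2\log(1-t)+\frac12\log(1+td_j)\ \ge\ \frac t2-t^2S^2=\frac1{16S^2}.$$

Start from equal weights, with covariance $\Sigma_0$. Every $\lambda$ has $\Sigma_\lambda\preceq N\Sigma_0$, so $\Phi$ can increase by at most $R+D\log N$ in total. Hence the iteration stops after at most $16S^2(R+D\log N)$ updates. ⋄

**Lemma 6** *Assume (A1)–(A4) with the values (12). Suppose that at each stage $dz$ is Lebesgue measure in dimension at most $D$, and that the family is Gaussian. Then the filter runs in polynomial time in $D$, $m$, $\kappa$ and $b$.*

**Proof:** We have $p=D(D+3)/2$, and a move takes polynomial time. The particles have a density and $N>D$, so almost surely they do not lie in a hyperplane. By Theorem 2 and Lemma 5, it remains to bound $R$.

Put $f=V_k/|V_k|$ and $\eta'=\eta/(mN)$. Let $d^*(z)$ be the squared Mahalanobis distance of $z$ from the mean of $p_k^*$. By (5), up to a constant independent of $i$,

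$$\log H^i=\log(f/p_k^*)(z^i)-\tfrac12d^*(z^i)-\log\xi^i.$$

On $\mathcal E$ we have $(f/p_k^*)(z^i)\le2\kappa$ and $\xi^i\ge\eta'$. Each of the events $(f/p_k^*)(z^i)<\eta'$ and $\xi^i>1/\eta'$ has probability at most $\eta'$. The Chernoff bound for the $\chi^2$ distribution gives

$$P\left((f/p_k^*)(z^i)\le2\kappa,\ d^*(z^i)>t\right)\le2\kappa\,2^{D/2}e^{-t/4}.$$

This is at most $\eta'$ for some $t=O(D+\log(\kappa/\eta'))$. Thus $R=O(D+\log(\kappa/\eta'))$ at all stages, outside a further event of probability $3\eta=3\delta/10$. ⋄

### 6.3 Invertible Dynamics and Integrated INS/GPS

Consider the system

$$x_t=F_t(x_{t-1})+\sigma_tw_t,\qquad y_t=h_t(x_t)+v_t,\qquad t=1,\dots,T, \tag{13}$$

where $w_t\in\mathbb R^n$ and $v_t\in\mathbb R^d$ are independent standard Gaussian vectors. The matrices $\sigma_t$ are arbitrary and may be zero. We call $F_t$ *invertible* if it is a diffeomorphism between open sets of full measure, and its inverse and Jacobian determinant can be evaluated.

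**Theorem 3** *In (13), let the $F_t$ be invertible and let $E\|h_t(x_t)\|^2\le L$ for a known $L\ge2$. Consider the conditional densities of*

- *$F_t(x_{t-1})$ given $y_1,\dots,y_{t-1}$, and*
- *$x_t$ given $y_1,\dots,y_{t-1}$ and any nonempty initial segment of the split form of $y_t$.*

*Suppose that for each such density $f$ there is a Gaussian density $p^*$, depending on the same data, with $E\int f^2/p^*\le\chi$. Then the filter with Gaussian envelopes runs in polynomial time in $n$, $d$, $T$, $\chi$ and $\log L$.*

**Proof:** Use one stage for each transition and split the measurements. Then $m=T(1+d(I+1))$, and Lemma 4 gives (A2) and (A4).

At a transition stage take $\omega=w_t$, with Lebesgue measure. Let $\phi$ be the standard Gaussian density. Then (A1) holds with

$$B(x,w)=F_t^{-1}(x-\sigma_tw),\qquad a(x,w)=\phi(w)\left|\det DF_t^{-1}(x-\sigma_tw)\right|,$$

and with $a=0$ where the inverse is undefined. Here $\pi_k(x,w)=f(x-\sigma_tw)\phi(w)$, where $f$ is the conditional density of $F_t(x_{t-1})$. The function $p_k^*(x,w)=p^*(x-\sigma_tw)\phi(w)$ is a nondegenerate Gaussian density on $\mathbb R^{2n}$, and $\int\pi_k^2/p_k^*=\int f^2/p^*$.

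So (6) applies at all stages, and Lemma 6 gives the result. ⋄

The bound contains no Lipschitz constant, mixing rate or condition number.

The integrated INS/GPS model of [1] has eleven states and additive noise in only seven of them. Modify its drift outside the operating region so that it is smooth and globally Lipschitz. Discretize by alternating the flow of the drift with the addition of noise, and normalize the measurement noise. The resulting model has the form (13), and $F_t^{-1}$ is the backward flow. Theorem 1 applies to it however many satellites are visible. If loss of lock makes the conditional density far from Gaussian, the filter becomes slower, but its error bound is unchanged. We do not estimate $\chi$ for this model, nor the error of the time discretization.

### 6.4 Perturbations of Exactly Solvable Filters

A perturbation of the model usually destroys an exact finite dimensional filter. We show in two cases that it does not destroy polynomial time. Fix $0<r<1$ and any $\beta>0$. Let $\tilde F_t$ and $\tilde h_t$ be measurable functions whose Euclidean norms are at most $\beta$.

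- **Linear system.** Let $x_0\sim\mathcal N(0,I_n)$ and $\|A\|\le r$, and let $C$ be any $d\times n$ matrix. With the noises of (13),
$$x_t=Ax_{t-1}+\tilde F_t(x_{t-1})+w_t,\qquad y_t=Cx_t+\tilde h_t(x_t)+v_t.$$
- **Binary chains.** Let $x_0$ be uniform on $\{0,1\}^n$. Given $x_{t-1}$, the coordinates of $x_t$ are independent, and $x_t^i=1$ with probability $P_i(x_{t-1}^i)+\tilde F_t^i(x_{t-1})\in[0,1]$. Here $|P_i-1/2|\le r/2$. Each coordinate is observed through its own binary channel with positive transition probabilities.

**Theorem 4** *For the linear system, the filter runs in polynomial time in $n$, $d$, $T$ and $\log(2+\|C\|)$. For the binary chains, it runs in polynomial time in $n$ and $T$. The polynomials, including their degrees, depend only on $r$ and $\beta$.*

**Proof:** At transition stages take $z=(x_t,x_{t-1})$, and at measurement stages take $z=x_t$. For the linear system, use Gaussians and split the measurements. Minkowski's inequality gives

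$$E\|x_t\|^2\le(\sqrt n+\beta)^2/(1-r)^2, \tag{14}$$

which supplies $L$. For the chains, use products over the $n$ sites and reveal one channel per stage. In both cases (A1), (A2) and (A4) hold with polynomial $m$ and $b$. We verify (A3).

*Comparison on a window.* Fix a stage in time step $t$, and let $\mathcal Y$ be the data up to that stage. Fix $\epsilon\in(0,1/2)$ and an integer $\ell\ge2$.

If $t>\ell$, let $\mathcal P$ be the history of the system up to time $j=t-\ell$. Let $P^0$ be the law under which the perturbations are switched off after time $j$. If $t\le\ell$, let $\mathcal P$ be trivial and switch them off from the start.

Let $\Lambda=dP/dP^0$ up to the present stage. The likelihood ratio of one time step has conditional second moment at most $c=\exp(4\beta^2/(1-r^2))$ under $P^0$. Indeed, it is at most $e^{2\beta^2}$ for the linear system, and it equals $\prod_i\left(1+(\tilde F_t^i)^2/(P_i(1-P_i))\right)$ for the chains. Hence $E^0\Lambda^2\le c^\ell$.

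Let $\tilde\pi$ and $\pi^0$ be the conditional densities of $z$ given $(\mathcal P,\mathcal Y)$ under $P$ and $P^0$. We show below that for some $\ell=O(\log(n/\epsilon))$ there are a $\mathcal Y$-measurable member $p^*$ of the family and a $\mathcal P$-measurable event $\mathcal D$ such that

$$P(\mathcal D)\ge1-\epsilon,\qquad\int(\pi^0)^2/p^*\le e\ \text{ on }\mathcal D. \tag{15}$$

Put $\Lambda_1=E^0[\Lambda|z,\mathcal P,\mathcal Y]$ and $\Lambda_0=E^0[\Lambda|\mathcal P,\mathcal Y]$. At the true value of $z$, Bayes' rule gives

$$\frac{\pi_k}{p^*}=\frac{\pi_k}{\tilde\pi}\cdot\Lambda_1\cdot\frac1{\Lambda_0}\cdot\frac{\pi^0}{p^*}.$$

Under $P$ the first three factors have means at most $1$, $c^\ell$ and $1$. By the Cauchy-Schwarz inequality and (15),

$$E\left[1_{\mathcal D}\,(\pi^0/p^*)^{1/2}\right]\le(ec^\ell)^{1/2}.$$

Four applications of Markov's inequality give $P(\pi_k/p^*>e\,c^{2\ell}\epsilon^{-5})\le5\epsilon$. So (A3) holds for every small $\epsilon$, with $\kappa$ polynomial in $n/\epsilon$.

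If $t\le\ell$, then (15) holds with $p^*=\pi^0$. If $t>\ell$, let $Q$ be the conditional law of $(x_{j+1},\dots,x_t)$ under $P^0$, given $\mathcal Y$ and $x_j=0$. Let $p^*$ be the density of $z$ under $Q$.

*Proof of (15) for the linear system.* The law $Q$ is that of a Gaussian Markov chain. Changing the starting point from $0$ to $x_j$ tilts it by $e^\zeta$, where $\zeta=(Ax_j)^Tx_{j+1}$. Hence

$$\int(\pi^0)^2/p^*=\exp\left(\mathrm{Var}_Q\,E_Q[\zeta\,|\,z]\right).$$

Conditioning reduces Gaussian covariances, so $\mathrm{Var}_Q\zeta\le\|x_j\|^2$. For $j<i<t$, the pair $(x_i,x_{i+1})$ has under $Q$ the precision matrix

$$\begin{pmatrix}J_1+A^TA&-A^T\\-A&I_n+J_2\end{pmatrix}.$$

Here $J_1\succeq(1-r^2)I_n$ is the inverse of the Kalman covariance at time $i$, and $J_2\succeq0$ comes from the later data. The largest canonical correlation of the pair is therefore

$$\left\|(I_n+J_2)^{-1/2}A\,(J_1+A^TA)^{-1/2}\right\|\le\sup_{\|v\|=1}\frac{\|Av\|}{(1-r^2+\|Av\|^2)^{1/2}}\le r.$$

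Conditioning successively along the chain gives $\mathrm{Var}_QE_Q[\zeta|z]\le r^{2(\ell-2)}\|x_j\|^2$. Let $\mathcal D$ be the event that the right side is at most one. Then (14) gives (15).

*Proof of (15) for the chains.* Under $P^0$ the sites are independent given $(\mathcal P,\mathcal Y)$. Compare the two possible starting values at one site in Hilbert's projective metric, which is the oscillation of the logarithm of the density ratio.

After one transition the distance is at most $\Delta=2\log\frac{1+r}{1-r}$. By Birkhoff's theorem [24], each further transition multiplies it by at most $\tanh(\Delta/4)=r$. Bayes' rule leaves it unchanged, and so does adjoining the next state. Hence $\pi^0/p^*\le\exp(n\Delta r^{\ell-2})$ everywhere, which gives (15).

*The projection step.* For the linear system, Lemma 6 finishes the proof. For the chains, use as statistics the indicators of all but one of the at most four values at each site. Restrict each coordinate of $\theta$ to be at most $\log(4n+4)$ in absolute value. Mixing every factor of $p^*$ with the uniform law, with weight $1/(n+1)$, gives a member of this restricted family that is at least $p^*/e$. So (A3) still holds, with $e\kappa$ in place of $\kappa$.

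On this box the function (2) is $\sqrt{3n}$-Lipschitz. The projected subgradient method therefore finds a light cover in polynomial time, and Theorem 2 finishes the proof. ⋄

## 7 Lower Bounds

We show that neither the factor $\kappa$ nor the backward evaluation can be dispensed with. Both examples have the form (13), with $T=1$, $\sigma_1=0$ and $L$ polynomial in $n$. An algorithm receives $y_1$, evaluates model functions at points of its choice, and returns a state. Its *error* is the expected total variation distance between the conditional laws, given $y_1$, of its output and of $x_1$.

**Theorem 5** *(a) For each $n$ there is a class of models on $\mathbb R^n$ whose conditional densities, including the intermediate ones, are at most $\kappa=2^n$ times a Gaussian density, with the following property. Every algorithm that makes at most $Q$ evaluations has error at least $0.9-(Q+1)/\kappa$ on some model of the class.*

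*(b) For each $n$ and $0<\epsilon\le1$ there is a class of models on $\mathbb R^{n+1}$ with invertible dynamics, whose conditional densities, including the intermediate ones, lie between $1-\epsilon$ and $1+\epsilon$ times a Gaussian density, with the following property. Every algorithm that makes at most $Q$ evaluations of $F_1$, and none of $F_1^{-1}$, has error at least $\epsilon/3-Q/2^n$ on some model of the class.*

**Proof:** Identify the orthants of $\mathbb R^n$ with their sign vectors. Both classes are indexed by a permutation $\tau$ of $\{\pm1\}^n$. It suffices to bound the average error when $\tau$ is uniformly random.

(a) Let $x_0$ be standard Gaussian, let $F_1$ be the identity, and put $h_1(x)=\sqrt{2\log(10n)}\;\tau(\mathrm{sgn}\,x)$. The data depend on the state only through its orthant, so every conditional density is at most $2^n\phi$.

Let $O$ be the orthant $\tau^{-1}(\mathrm{sgn}\,y_1)$. A union bound over the coordinates gives $P(x_1\in O)\ge0.9$. The law of $y_1$ does not depend on $\tau$. So, until $O$ is found, it is uniform among the orthants not yet tried. Counting the output as one more try, the output lies in $O$ with probability at most $(Q+1)/2^n$. The error is at least the difference of these probabilities.

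(b) Write $x=(\bar x,x^0)\in\mathbb R^n\times\mathbb R$, and put

$$p_0(x)=\phi(x)\left(1+\epsilon\,\mathrm{sgn}\,\bar x^1\,\mathrm{sgn}\,x^0\right),\qquad h_1(x)=2n\,\bar x.$$

Let $F_1$ keep $x^0$ and the absolute values of the coordinates of $\bar x$, and apply $\tau$ to their signs. This map preserves $\phi$ and Lebesgue measure.

Let $s(\bar x)$ be the first coordinate of $\tau^{-1}(\mathrm{sgn}\,\bar x)$. Then $x_1$ has density $\phi(x)(1+\epsilon\,s(\bar x)\,\mathrm{sgn}\,x^0)$. The measurements are linear and do not involve $x^0$. So every conditional density is a Gaussian density times the same factor, and $y_1$ is independent of $\tau$.

The signs of $y_1$ and $\bar x_1$ differ with probability at most $\frac n\pi\arctan\frac1{2n}<\frac16$. Hence

$$E\left[s(y_1)\,\mathrm{sgn}\,x_1^0\right]=\epsilon\,E\left[s(y_1)s(\bar x_1)\right]\ge2\epsilon/3.$$

We may assume that $Q<2^n$ and that the algorithm tries exactly $Q$ distinct orthants. It finds $\tau^{-1}(\mathrm{sgn}\,y_1)$ with probability $Q/2^n$. Otherwise this orthant is uniform among the others, and the conditional mean of $s(y_1)$ is at most $Q/(2^n-Q)$ in absolute value. So the output $\hat x$ satisfies

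$$E\left[s(y_1)\,\mathrm{sgn}\,\hat x^0\right]\le2Q/2^n.$$

The error is at least half the difference of the two expectations. ⋄

On the class in (a), Theorem 2 gives $\kappa$ times a polynomial in $\log\kappa$ moves at fixed accuracy. So the dependence on $\kappa$ is optimal up to logarithmic factors. The bound in (b) applies to the bootstrap particle filter, the ensemble Kalman filter and the filter of [1], since they only run the dynamics forward. When $F_1^{-1}$ is available, Theorem 3 solves the same class in polynomial time, with $\chi\le2$.

## 8 Concluding Remarks

For models with positive bounded likelihoods that can be evaluated backward, an exponential family can be used in a particle filter without creating an error floor. The dimension of the family determines the number of particles, and its fit determines the work per particle.

The results have limits. They are averages over observations generated by the model, so they do not cover model error. The search may return to the initial time, so the work per stage grows with time. The polynomials have high degree, and we report no numerical experiments. For strongly nonlinear systems of high dimension, $\kappa$ may be exponentially large for every convenient family. A natural next question is whether filter stability allows the search to stop at a fixed depth, which would give bounded work per stage.
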